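# Sparse identification under feedback: the excitation needed is the entropy of the collinear direction

Claude

*Autonomous unpublished manuscript*

***Abstract*— Feedback often makes the regressors of a stochastic system collinear in the limit. The classical consistency condition then requires the smallest eigenvalue $\lambda_{\min}$ of the information matrix to outgrow $\log\lambda_{\max}$. This paper asks whether it matters that the limiting direction of collinearity is deterministic rather than random. We give an explicit two-stage estimator that knows neither the direction nor its law. Suppose that there is one collinear relation, approached at any polynomial rate. If its direction is deterministic, then $\lambda_{\min}\to\infty$, however slowly, yields strong consistency and finite-step recovery of the zero coefficients, although least squares may be unbounded. If the direction is random and the noise is $\sigma$-sub-Gaussian, then the logarithm in the error bound is replaced by $2\sigma^2$ times the local entropy of the law of the direction. A lower bound for arbitrary estimators shows that the entropy and the constant are sharp. As an application, sparse autoregressive plants are identified without probing under any regulator whose regret is divergent and polynomially sublinear.**

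***Index Terms*— Stochastic system, sparse identification, collinearity, excitation condition, local entropy.**

## I. Introduction

Sparse identification seeks both the values of the coefficients of a system and the exact set of those that vanish. In closed loop this task conflicts with control. As a controller settles down, the input becomes nearly a fixed linear function of past outputs, and little information arrives in the corresponding direction of the parameter space.

Let $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$ be the extreme eigenvalues of the information matrix. For nonrandom regressors, least squares (LS) is strongly consistent once $\lambda_{\min}(n)\to\infty$ [1]. Under feedback, Lai and Wei [2] proved consistency when

$$\log\lambda_{\max}(n)=o(\lambda_{\min}(n)),\qquad \lambda_{\min}(n)\to\infty, \tag{1}$$

and showed that LS can fail when the two sides are of the same order. Finite-step recovery of the zero coefficients was obtained under stronger conditions in [3].

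Recently, Guo, Wang, Zhao and Zhang [4] studied two regimes of collinearity. In the first, the condition number may diverge, but $\lambda_{\min}(n)$ must outgrow $\lambda_{\max}(n)^{2/3}$. In the second, the regressors are exactly collinear. There they note that the unexcited subspace can vary with the sample path, and they assume that it does not. Carrying this assumption over to the first regime raises the question of this paper: *when collinearity appears only in the limit, how does the required excitation depend on the randomness of its direction?*

Some results beyond (1) are available. For Gaussian noise, Bayesian arguments give consistency under $\lambda_{\min}(n)\to\infty$ outside a Lebesgue null set of parameters [5], [6]. They say nothing about sparse vectors, which form a null set. The closest general result is that of Wei [7], who proves consistency of LS when a reparametrization makes the regressors weakly correlated. Particular collinear recursions have been analyzed in stochastic approximation [8], adaptive learning [9] and, most recently, the LS self-tuning regulator [10].

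For arbitrary feedback, the known self-normalized bounds contain the logarithm of the determinant [11] or of the condition number [12]. A logarithmic loss is unavoidable in the minimax sense [13], and its coefficient decreases when most regressors are independent of the past [14]. None of these results relates the loss to the law of the collinear direction.

This paper contributes the following.

- We construct a look-back estimator for which (1) is needed only *inside* the collinear subspace when that subspace is deterministic. For a single collinear relation, this leaves only $\lambda_{\min}(n)\to\infty$. We prove parameter convergence, set convergence and asymptotic normality.
- For a random subspace, the same estimator pays an additional $2\sigma^2H_n$, where $H_n$ is the local entropy of its law at a scale of about $\lambda_{\max}(n)^{-1/2}$. For a law of dimension $d$, which need not be an integer, this is asymptotically $d\sigma^2\log\lambda_{\max}(n)$.
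- For every atomless law on a coordinate chart of directions, we construct a system on which this price is paid by every estimator that handles deterministic directions. We also show that an assumption on the rate at which collinearity sets in cannot be avoided.

Section II states the problem and the algorithm. Sections III and IV contain the upper and lower bounds, Section V gives two examples, and Section VI concludes.

**Notation:** We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_A^2=x^\top Ax$, and $\Pi_{\mathcal U}$ for the orthogonal projection onto $\mathcal U$. The $j$th coordinate of $x$ is $x(j)$, and $e_j$ is the $j$th unit vector. In almost sure (a.s.) statements, constants and the terms $O(\cdot)$, $o(\cdot)$ and $\asymp$ may depend on the sample path. An estimator is a sequence of measurable functions of $\{\varphi_k,y_{k+1}\}_{k\le n}$.

## II. Problem formulation and algorithm design

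### A. Problem formulation

We study the system

$$y_{k+1}=\theta^\top\varphi_k+w_{k+1},\qquad k\ge1, \tag{2}$$

with unknown $\theta\in\mathbb R^p$ and zero set $A^*=\{j:\theta(j)=0\}$. Put

$$G_n=\sum_{k=1}^n\varphi_k\varphi_k^\top,\qquad V_n=I_p+G_n,\qquad M_n=\sum_{k=1}^n\varphi_kw_{k+1}.$$

The extreme eigenvalues of $G_n$ are $\lambda_{\min}(n)$ and $\lambda_{\max}(n)$. Let $r_n=e+\lambda_{\max}(n)$ and $\rho_n=(r_n\log r_n)^{-1/2}$.

*Definition 1 (Collinear subspace):* Let $\mathcal N$ be a random subspace of fixed dimension $\nu\ge1$. Let $\underline\lambda(n)$ and $\bar\lambda(n)$ be the minimum and maximum of $x^\top V_nx$ over unit vectors of $\mathcal N$. Let $\lambda^+(n)$ be the minimum over unit vectors of $\mathcal N^\perp$, with $\lambda^+(n)=\infty$ if $\nu=p$. We call $\mathcal N$ a collinear subspace if

$$\delta_n:=\frac{\bar\lambda(n)+\log^2r_n}{\lambda^+(n)}\to0\quad\text{a.s.} \tag{3}$$

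*Definition 2 (Local entropy):* Let $\mu$ be the law of $\mathcal N$. Define the random variables

$$h(\rho)=-\log\mu\{\mathcal U:\|\Pi_{\mathcal U}-\Pi_{\mathcal N}\|\le\rho\},\qquad H_n=h(\rho_n).$$

We say that $\mu$ has dimension $d$ if $h(\rho)/\log(1/\rho)\to d$ a.s. as $\rho\to0$.

**Assumptions.** Let $\{\mathcal F_k\}$ be a filtration.

**(A1)** $\{w_k,\mathcal F_k\}$ is a martingale difference sequence, and $\sup_kE[|w_{k+1}|^\alpha\mid\mathcal F_k]<\infty$ a.s. for some $\alpha>2$.

**(A1′)** In addition to (A1), $E[e^{tw_{k+1}}\mid\mathcal F_k]\le e^{\sigma^2t^2/2}$ for a constant $\sigma>0$ and all $t$ and $k$.

**(A2)** The regressors $\{\varphi_k\}$ are adapted to $\{\mathcal F_k\}$.

**(A3)** $\lambda_{\max}(n)\to\infty$ a.s., and $\mathcal N$ is a collinear subspace.

*Remark 1:* Exact collinearity corresponds to $\bar\lambda(n)\equiv1$. Condition (3) places no lower bound on the excitation in $\mathcal N$, and it does not restrict the correlation between the components of the regressors in $\mathcal N$ and in $\mathcal N^\perp$. The subspace may depend on the entire future. If it is deterministic then $H_n=0$, and if it takes countably many values then $H_n=O(1)$.

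### B. Research motivation

In the counterexample of [2], the regressor converges to a random limit, so the collinear direction is random. One might hope that LS is consistent whenever the direction is deterministic. Example 1 shows that it is not: a small error in the well-excited directions can produce a large error along $\mathcal N$.

The remedy is to use two time scales. The first $n$ observations determine the affine space $\theta+\mathcal N$ with an error that is negligible for a much shorter record of length $m$. The first $m$ observations can therefore be used to locate $\theta$ inside this space as if the space were known. The remaining loss comes from the dependence of $\mathcal N$ on the noise, and $H_m$ bounds it.

### C. Look-back identification algorithm

The algorithm has one tuning sequence, which may depend on the data.

**(A4)** The integers $m_n\le n$ satisfy $m_n\to\infty$ and $\delta_nr_{m_n}\log r_{m_n}\to0$ a.s.

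*Remark 2:* Our default choice is

$$m_n=\max\{0\le m\le n:\lambda_{\max}(m)\le b_n\},\qquad b_n=\exp\sqrt{\log n}. \tag{4}$$

It satisfies (A4) whenever $\delta_n=O(n^{-\gamma})$ for some unknown $\gamma>0$. Any other prescribed rate $\delta_n=O(d_n)$ with $d_n\to0$ is covered by $b_n=d_n^{-1/2}$. If $\lambda^+(n)\asymp r_n\asymp n$ and $\bar\lambda(n)=O(\log^2n)$, one may take the much larger value $m_n=\lfloor n/\log^4n\rfloor$ for large $n$.

---

**Algorithm 1** Look-back sparse identification

**Step 1 (Full record).** Compute $\theta_n=V_n^{-1}\sum_{k=1}^n\varphi_ky_{k+1}$ and $P_n=V_n/\log^2r_n$.

**Step 2 (Early record).** Compute

$$\beta_n=\arg\min_\beta\Big\{\sum_{k=1}^{m_n}(y_{k+1}-\beta^\top\varphi_k)^2+\|\beta\|^2+\|\beta-\theta_n\|_{P_n}^2\Big\}. \tag{5}$$

**Step 3 (Selection).** With $Q_n=V_{m_n}+P_n$ and $\tau_n=1/\log(1+\lambda_{\min}(Q_n))$, set $\widehat A_n^*=\{j:|\beta_n(j)|\le\tau_n\}$.

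---

*Remark 3:* With the choice (4), the algorithm uses no knowledge of $\mathcal N$, $\nu$, $\mu$, $\sigma$ or the feedback law. Step 2 has a quadratic $P_n$-penalty as in [4], centered here at the first-stage estimate. It can also be read as a weighted LS step. Logarithmic weights are familiar from [15], but the present weights depend on the terminal time and give full weight to an ever longer initial record.

## III. Sparse identification under asymptotic collinearity

Throughout this section, $m$ stands for $m_n$.

### A. Asymptotic convergence

*Theorem 1 (Parameter convergence):* Assume (A1)–(A4).

(i) If $\mathcal N$ takes at most countably many values, then a.s.

$$\underline\lambda(m)^{1/2}\|\beta_n-\theta\|=O\Big(\sqrt{\log(e\bar\lambda(m))}\Big).$$

(ii) If (A1′) holds, then for an arbitrary law $\mu$, a.s.

$$\underline\lambda(m)^{1/2}\|\beta_n-\theta\|\le(1+o(1))\sqrt{2\sigma^2H_m}+O\Big(\sqrt{\log(e\bar\lambda(m))}\Big). \tag{6}$$

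In both cases, $\beta_n\to\theta$ a.s. provided that

$$B_n:=H_n+\log(e\bar\lambda(n))=o(\underline\lambda(n))\quad\text{a.s.} \tag{7}$$

*Theorem 2 (Set convergence):* In either case of Theorem 1, suppose that $B_n\log^2(1+\underline\lambda(n))=o(\underline\lambda(n))$ a.s. Then a.s. $\widehat A_n^*=A^*$ for all sufficiently large $n$.

The choice $\mathcal N=\mathbb R^p$ always satisfies (3), and it turns (7) into (1). Thus Algorithm 1 remains consistent under the Lai–Wei condition. For a line we have $\underline\lambda(n)=\bar\lambda(n)\ge1+\lambda_{\min}(n)$, which gives the following.

*Corollary 1:* Assume (A1)–(A4), where $\mathcal N$ is a deterministic but unknown line. If $\lambda_{\min}(n)\to\infty$ a.s., then a.s. $\widehat A_n^*=A^*$ eventually and

$$\|\beta_n-\theta\|^2=O\Big(\frac{\log\lambda_{\min}(m)}{\lambda_{\min}(m)}\Big)\to0 .$$

The proofs rest on four lemmas, the first of which is classical.

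*Lemma 1 ([2]):* Under (A1) and (A2), $\|M_n\|^2_{V_n^{-1}}=O(\log r_n)$ a.s. In particular, $\|M_n\|=O(1/\rho_n)$ a.s.

The form with $V_n$ follows from the one in [2] by prefixing the regressors $e_1,\dots,e_p$ with zero noise.

*Lemma 2:* For every law $\mu$, $\limsup_{\rho\to0}h(\rho)/\log(1/\rho)\le\nu(p-\nu)$ a.s. Hence $H_n=O(\log r_n)$.

*Proof:* The $\nu$-dimensional subspaces form a compact manifold of dimension $D=\nu(p-\nu)$. It can be partitioned into at most $C\rho^{-D}$ Borel cells of diameter at most $\rho$. If $h(\rho)>t$, then $\mathcal N$ lies in a cell of mass less than $e^{-t}$. Thus $\mathrm P(h(\rho)>t)\le C\rho^{-D}e^{-t}$. Take $\rho=2^{-j}$ and $t=Dj\log2+2\log j$, and use the Borel–Cantelli lemma and the monotonicity of $h$. ∎

*Lemma 3:* Write $x^\parallel=\Pi_{\mathcal N}x$ and $x^\perp=x-x^\parallel$.

(a) If $\|x\|\le1$ and $\|x\|_{V_n}\le\log r_n$, then $\|x^\perp\|^2\le2\delta_n$.

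(b) Under (A1)–(A4), a.s. and uniformly over $\|x\|_{Q_n}\le1$,

$$\|x^\perp\|_{V_m}=o(1),\qquad M_m^\top x^\perp=o(1),\qquad \|x^\parallel\|_{V_m}\le1+o(1). \tag{8}$$

Moreover, $\lambda_{\min}(Q_n)\ge(1-o(1))\underline\lambda(m)$.

*Proof:* Part (a) is trivial if $\nu=p$. Otherwise it follows from

$$\lambda^+(n)^{1/2}\|x^\perp\|\le\|x\|_{V_n}+\|x^\parallel\|_{V_n}\le\log r_n+\bar\lambda(n)^{1/2}.$$

If $\|x\|_{Q_n}\le1$, then $\|x\|\le\|x\|_{V_m}\le1$ and $\|x\|_{V_n}\le\log r_n$. By (a) and (A4), $\|x^\perp\|=o(\rho_m)$. Since $\|V_m\|\le r_m$ and $\|M_m\|=O(1/\rho_m)$, this proves (8). Finally,

$$\|x\|^2\le\frac{1+o(1)}{\underline\lambda(m)}+o(\rho_m^2)=\frac{1+o(1)}{\underline\lambda(m)},$$

because $\underline\lambda(m)\le r_m$. This is the eigenvalue bound. ∎

For a subspace $\mathcal U$, let $s_n(\mathcal U)=\max\{x^\top M_n:x\in\mathcal U,\ \|x\|_{V_n}\le1\}$.

*Lemma 4:* Assume (A1)–(A3). If $\mathcal N$ takes at most countably many values, then $s_n(\mathcal N)^2=O(\log(e\bar\lambda(n)))$ a.s. Under (A1′), for every law $\mu$, a.s.

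$$s_n(\mathcal N)\le(1+o(1))\sqrt{2\sigma^2H_n}+O\Big(\sqrt{\log(e\bar\lambda(n))}\Big).$$

The proof, which is in the Appendix, applies the method of mixtures [16], [11] to the law of $\mathcal N$. The principle that a data-dependent choice costs its information content is known in other settings; see [17].

**Proof of Theorem 1.** Since $V_n(\theta_n-\theta)=M_n-\theta$, the normal equation of (5) is

$$Q_n(\beta_n-\theta)=M_m-\theta+\xi_n,\qquad \xi_n=\frac{M_n-\theta}{\log^2r_n}. \tag{9}$$

For $\|x\|_{Q_n}\le1$ we have $\|x\|_{V_n}\le\log r_n$, so Lemma 1 gives

$$|x^\top\xi_n|\le\|M_n-\theta\|_{V_n^{-1}}/\log r_n=o(1). \tag{10}$$

By (8), $x^\top M_m\le(1+o(1))s_m(\mathcal N)+o(1)$ for the same vectors $x$. Multiplying (9) by $x^\top$ and maximizing over them yields

$$\|\beta_n-\theta\|_{Q_n}\le(1+o(1))s_m(\mathcal N)+\|\theta\|+o(1). \tag{11}$$

Lemma 4 is a pathwise statement, so it holds along the random sequence $m_n\to\infty$. Together with the eigenvalue bound of Lemma 3, it proves (i) and (ii). ∎

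**Proof of Theorem 2.** Since $B_n\ge1$, the hypothesis forces $\underline\lambda(n)\to\infty$. By Lemma 3, $q_n:=\lambda_{\min}(Q_n)\ge\underline\lambda(m)/2$ eventually, so $\tau_n\to0$. From (11) and Lemma 4,

$$\frac{\|\beta_n-\theta\|^2}{\tau_n^2}=O\Big(\frac{B_m\log^2(1+q_n)}{q_n}\Big)\to0,$$

because $\log^2(1+t)/t$ decreases for large $t$. Hence eventually $|\beta_n(j)|\le\tau_n$ for all $j\in A^*$, and $|\beta_n(j)|>|\theta(j)|/2>\tau_n$ for all other $j$. ∎

### B. Asymptotic normality

When the weak information grows slowly, looking back causes no first-order loss of efficiency.

*Theorem 3:* Assume (A1)–(A4) with deterministic $m_n$, and let $\mathcal N$ be spanned by a deterministic unit vector $v$. Suppose that $E[w_{k+1}^2\mid\mathcal F_k]\to\sigma_w^2$ a.s. for a constant $\sigma_w$. Suppose also that some constants $c_n\to\infty$ satisfy

$$\frac{v^\top V_nv}{c_n}\xrightarrow{P}1,\qquad\max_{k\le n}\frac{(v^\top\varphi_k)^2}{c_n}\xrightarrow{P}0,\qquad\frac{c_{m_n}}{c_n}\to1.$$

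Then $\sqrt{c_n}\,(\beta_n-\theta)\xrightarrow{d}N(0,\sigma_w^2vv^\top)$.

*Remark 4:* This is also the limit law of the oracle that is told the line $\theta+\mathcal N$ and fits one scalar by LS to all $n$ observations. The last condition holds, for instance, when $c_n$ is a multiple of $\log n$ and $m_n=\lfloor n/\log^4n\rfloor$.

*Proof:* Put $g_n=v^\top V_nv$ and $\zeta_n=v\,(v^\top M_m)/g_m$. The conditional variances of the terms of $v^\top M_n/\sqrt{c_n}$ sum to $\sigma_w^2+o_p(1)$. The conditional Lyapunov condition follows from (A1) and the first two displayed assumptions. The martingale central limit theorem [18, Ch. 3] therefore gives $\sqrt{c_n}\zeta_n\xrightarrow{d}N(0,\sigma_w^2vv^\top)$ and $\|\zeta_n\|_{V_m}=O_p(1)$.

Let $\|x\|_{Q_n}\le1$. Since $v^\top(M_m-V_m\zeta_n)=0$, equation (9) gives

$$x^\top Q_n(\beta_n-\theta-\zeta_n)=(M_m-V_m\zeta_n)^\top x^\perp-x^\top P_n\zeta_n-x^\top\theta+x^\top\xi_n.$$

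The first term is $o_p(1)$ by (8). The second is at most $\|\zeta_n\|_{V_m}(g_n/g_m)^{1/2}/\log r_n=o_p(1)$ in absolute value. The third is $O(g_m^{-1/2})$ by Lemma 3, and the fourth is $o(1)$ by (10). These bounds are uniform in $x$, so $\|\beta_n-\theta-\zeta_n\|_{Q_n}=o_p(1)$. By Lemma 3, $\sqrt{c_n}\|\beta_n-\theta-\zeta_n\|=o_p(1)$. ∎

## IV. Random collinearity and the limits of identification

### A. Sharpness of the entropy bound

Let $p\ge2$. Denote by $\mathcal D$ the class of systems (2) with independent $N(0,1)$ noise, bounded adapted regressors and a deterministic collinear line, for which a.s.

$$\lambda^+(n)\asymp n,\qquad\bar\lambda(n)=O(\log n),\qquad\lambda_{\min}(n)\to\infty.$$

By Corollary 1, Algorithm 1 with the choice (4) is strongly consistent on $\mathcal D$ and recovers $A^*$ there in finitely many steps.

Let $\mathcal C$ be the set of lines spanned by the vectors $(a^\top,-1)^\top$ with $a\in[-1,1]^{p-1}$. Every line belongs to $\mathcal C$ after a permutation of the coordinates.

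*Theorem 4 (Lower bound):* Let $\mu$ be any atomless law on $\mathcal C$, and let $0<\eta\le1$. There is a system with $\theta=e_p$ and bounded regressors that has the following properties a.s.

(i) It satisfies (A1′) with $\sigma^2=1+\eta^2$, (A2) and (A3). Its collinear line has law $\mu$, $\delta_n=O(n^{-1}\log^2n)$, and $\lambda_{\min}(n)\to\infty$.

(ii) Every estimator $T_n$ that is strongly consistent on $\mathcal D$ converges to a limit different from $\theta$, and

$$\limsup_{n\to\infty}\frac{\lambda_{\min}(n)\|T_n-\theta\|^2}{H_n}=2. \tag{12}$$

If $\mu$ has dimension $d>0$, then $\lambda_{\min}(n)\|T_n-\theta\|^2/\log\lambda_{\max}(n)\to d$.

(iii) Every rule that recovers the zero set in finitely many steps on $\mathcal D$ eventually declares the only nonzero coefficient of $\theta$ to be zero.

*Remark 5:* Since $\eta$ is arbitrary, the constant $2\sigma^2$ in (6) is sharp. In particular, suppose that the collinear line has a law of dimension $d$ and that $\lambda_{\min}(n)/\log\lambda_{\max}(n)\to c>0$. Theorem 1(ii) gives

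$$\limsup_{n\to\infty}\|\beta_n-\theta\|^2\le d\sigma^2/c,$$

and Theorem 4 attains this value up to the factor $1+\eta^2$. Every $d\in(0,p-1]$ occurs, for example for products of Cantor or uniform measures. Theorem 4 also covers atomless laws of dimension zero.

The construction feeds an estimate back as a regressor, in the spirit of the examples in [2], [13]. Let $a$ have the law $\pi$ on $[-1,1]^{p-1}$ that corresponds to $\mu$, and put $\Delta=(a^\top,-1)^\top$. Let $\varepsilon_k$ be independent $N(0,1)$ variables, independent of $a$, and let $i_k$ run cyclically through $1,\dots,p-1$. With $\mathcal Y_k=\sigma(y_2,\dots,y_k)$, define

$$y_{k+1}=\eta a(i_k)+\varepsilon_{k+1},\qquad u_k=E[a(i_k)\mid\mathcal Y_k],\qquad\varphi_k=\eta(e_{i_k}+u_ke_p).$$

By Bayes' formula, $u_k$ is a fixed function of the past outputs with values in $[-1,1]$. Put $z_k=\Delta^\top\varphi_k=\eta(a(i_k)-u_k)$ and $w_{k+1}=z_k+\varepsilon_{k+1}$. The same data then satisfy two equations:

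$$y_{k+1}=e_p^\top\varphi_k+w_{k+1},\qquad y_{k+1}=(e_p+\Delta)^\top\varphi_k+\varepsilon_{k+1}. \tag{13}$$

The first is the system of Theorem 4, with $\mathcal N=\operatorname{span}(\Delta)$. The leading $(p-1)\times(p-1)$ block of $G_n$ is diagonal, with entries asymptotic to $\eta^2n/(p-1)$. As the regressors are bounded, $r_n\asymp n$.

*Lemma 5:* Let $S_n=\Delta^\top G_n\Delta=\sum_{k\le n}z_k^2$. Then a.s.

$$(2-o(1))\,h(n^{-1/2}\log n)\le S_n\le(2+o(1))H_n.$$

In particular, $S_n\to\infty$ and $S_n=O(\log n)$.

This is a pathwise form of the relation between filtering error and information [19]; see [20] for the link between estimation error and dimension. It is proved in the Appendix.

**Proof of Theorem 4.** Given $\mathcal Y_k$, the variable $z_k$ is centered, lies in an interval of length $2\eta$, and is independent of $\varepsilon_{k+1}$. Hoeffding's lemma gives (A1′) for $\{w_k,\mathcal Y_k\}$ with $\sigma^2=1+\eta^2$. Assumption (A2) holds by construction.

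Let $x\perp\Delta$ be a unit vector. The vector $x'=x+x(p)\Delta$ has last coordinate zero and norm at least one. Therefore

$$\|x\|_{G_n}\ge\|x'\|_{G_n}-\sqrt{S_n}\ge c\sqrt n \tag{14}$$

for some $c>0$ and all large $n$. So $\lambda^+(n)\asymp n$. Also $\bar\lambda(n)=1+S_n/\|\Delta\|^2=O(\log n)$, and hence $\delta_n=O(n^{-1}\log^2n)$.

Next, let $x$ be a unit eigenvector of $G_n$ for $\lambda_{\min}(n)$. For large $n$ we have $\|x\|_{V_n}^2\le\bar\lambda(n)\le\log^2r_n$, so $\|x^\perp\|^2\le2\delta_n$ by Lemma 3(a). With $l=\lfloor n/\log^4n\rfloor$, it follows that

$$\lambda_{\min}(n)^{1/2}\ge\|x\|_{G_l}\ge(1-o(1))S_l^{1/2}/\|\Delta\|-o(1).$$

Combining this with $\|\Delta\|^2\lambda_{\min}(n)\le S_n$ and Lemma 5, we obtain

$$(2-o(1))\,h(n^{-1/2}\log^4n)\le\|\Delta\|^2\lambda_{\min}(n)\le(2+o(1))H_n. \tag{15}$$

Since $\mu$ is atomless, $\lambda_{\min}(n)\to\infty$. This proves (i).

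These a.s. properties of $G_n$ also hold conditionally on $a$, for $\pi$-almost every $a$. Given such an $a$, the second equation in (13) is a system in $\mathcal D$ with parameter $e_p+\Delta$, whose last coordinate is zero. This proves (iii) and shows that $T_n-\theta\to\Delta\ne0$ a.s. If $\mu$ has dimension $d>0$, both ends of (15) are asymptotic to $d\log n$, which gives the last claim of (ii).

It remains to prove (12). For large $n$, $H_n\le h(n^{-1/2}/\log n)$. If the limit superior in (12) were less than 2, then (15) would provide $\kappa<1$ with

$$h(n^{-1/2}\log^4n)\le\kappa\,h(n^{-1/2}/\log n)\quad\text{for all large }n.$$

Let $n_j=\lceil e^{j^2}\rceil$ and $t_j=h(n_j^{-1/2}\log^4n_j)$. For large $j$ we have $n_{j+1}^{-1/2}\log^4n_{j+1}\le n_j^{-1/2}/\log n_j$, so $t_{j+1}\ge t_j/\kappa>0$. Thus $t_j$ would grow exponentially, whereas Lemma 2 gives $t_j=O(j^2)$. The reverse inequality in (12) is the upper bound in (15). ∎

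### B. Necessity of a rate of collinearity

By Remark 2, Corollary 1 can be achieved for any prescribed rate in (3). No estimator achieves it for all rates at once.

*Theorem 5:* Let $p=2$, and let $T_n$ be strongly consistent on $\mathcal D$. There is a system satisfying (A1′), (A2) and (A3), with $\mathcal N=\operatorname{span}(e_2)$ and $\lambda_{\min}(n)\to\infty$ a.s., on which $T_n$ does not converge to $\theta$ even in probability.

*Proof:* Let $a_j$ be independent and uniform on $[-1/j,1/j]$. Given integers $0=n_0<n_1<\cdots$, define phase $j$ by

$$y_{k+1}=a_j+\varepsilon_{k+1},\qquad u_k=E[a_j\mid\mathcal Y_k],\qquad\varphi_k=(1,u_k)^\top,\qquad n_{j-1}<k\le n_j.$$

As in (13), this is a system with $\theta=e_2$ that satisfies (A1′) with $\sigma^2=2$. Since $u_k\to0$, the line $\operatorname{span}(e_2)$ satisfies (3).

Suppose that $n_1,\dots,n_{j-1}$ have been chosen, and let phase $j$ continue forever. Given $a_j=a$, compare the outputs with those of the system that has parameter $(a,0)^\top$, independent $N(0,1)$ noise and the same feedback. In both, the first $n_{j-1}$ outputs have a positive density and are independent of the later outputs, and the later outputs have the same law. The two laws are therefore equivalent.

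By the proof of Theorem 4, the comparison system belongs to $\mathcal D$ for almost every $a$, since finitely many initial regressors do not affect membership. Thus $T_n(2)\to0$ and $\lambda_{\min}(n)\to\infty$ a.s. when phase $j$ never ends. Choose $n_j$ so that

$$\mathrm P\big(|T_{n_j}(2)|<1/2,\ \lambda_{\min}(n_j)>j\big)\ge1-2^{-j}.$$

Later phases do not change this probability. The Borel–Cantelli lemma gives $\lambda_{\min}(n)\to\infty$ a.s., while $T_{n_j}(2)$ does not converge in probability to $\theta(2)=1$. ∎

## V. Examples

**Example 1.** This example shows that LS can be unbounded on a system in $\mathcal D$. Let $\theta=0$ and $\varphi_k=(1,u_k)^\top$, with independent $N(0,1)$ noise, and put $W_n=\sum_{k\le n}y_{k+1}$. Set $t_0=1$, and let $t_j$ be the first $n>2t_{j-1}$ with $W_n\ge j^2\sqrt n$. These times are finite by the law of the iterated logarithm. Let $u_k=t_j^{-1/2}$ if $t_j<k\le2t_j$ for some $j\ge1$, and $u_k=0$ otherwise. The input is adapted, and $\sum_{k\le n}u_k^2\le\log_2n$.

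At $n=2t_j$ we have $\sum u_k^2=j$ and $\sqrt{t_j}\le\sum u_k\le4\sqrt{t_j}$. Hence $D_j=j-(\sum u_k)^2/n$ lies in $[j-8,j]$, and

$$\lambda_{\min}(n)\ge\frac{\det G_n}{\operatorname{tr}G_n}=\frac{nD_j}{n+j}\to\infty.$$

So the system is in $\mathcal D$, with $\mathcal N=\operatorname{span}(e_2)$. The variables $\chi_j=(W_{2t_j}-W_{t_j})/\sqrt{t_j}$ are independent and $N(0,1)$. For large $j$, the LS estimate of $\theta(2)$ at $n=2t_j$ is

$$\frac{\sum_{i\le j}\chi_i-n^{-1}W_n\sum u_k}{D_j}\le\frac{o(j)-(j^2+\chi_j)/2}{D_j}\to-\infty.$$

On the same data, Algorithm 1 converges to $\theta$ and finds both zeros in finitely many steps.

**Example 2.** Consider minimum-variance regulation of the plant

$$y_{k+1}=a_1y_k+\dots+a_{p-1}y_{k-p+2}+bu_k+w_{k+1},\qquad b\ne0,$$

under (A1), with $E[w_{k+1}^2\mid\mathcal F_k]=\sigma_w^2>0$. Here $\theta=(a_1,\dots,a_{p-1},b)^\top$, and the regret is $R_n=\sum_{k\le n}(y_{k+1}-w_{k+1})^2=\theta^\top G_n\theta$. Let the input be produced by *any* adapted controller for which, a.s.,

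$$R_n\to\infty\quad\text{and}\quad R_n=O(n^{1-\gamma})\ \text{ for some }\gamma\in(0,1).$$

Since $R_n=o(n)$, the martingale strong law shows that the output block of $G_n/n$ tends to $\sigma_w^2I_{p-1}$. The plant equation then gives $\sum_{k\le n}u_k^2=O(n)$. The argument of (14), with $x'=x-x(p)\theta/b$, shows that $\lambda^+(n)\asymp n$ for $\mathcal N=\operatorname{span}(\theta)$. This line is deterministic, $\underline\lambda(n)=\bar\lambda(n)=1+R_n/\|\theta\|^2$, and $\delta_n=O(n^{-\gamma})$.

By Theorems 1 and 2, Algorithm 1 with the choice (4) recovers all zero lags in finitely many steps, and

$$\|\beta_n-\theta\|^2=O\big(\log R_{m_n}/R_{m_n}\big)\to0\quad\text{a.s.}$$

Thus the scale of $\theta$, which the ideal regulator leaves undetermined, is identified without probing and without knowledge of the controller. Liu [10] proves consistency, with sharper rates and for more general plants, when the controller is the certainty-equivalence LS regulator. That proof uses the control law, whereas here only the regret is restricted.

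## VI. Conclusion

For one collinear relation approached at a prescribed rate, the excitation needed under feedback is governed by the randomness of its direction. A deterministic direction requires only $\lambda_{\min}(n)\to\infty$, as for nonrandom regressors. A random direction costs $2\sigma^2$ times its local entropy, and the Lai–Wei logarithm is the order of this cost for laws of positive dimension.

Two questions remain open. When $\nu\ge2$, our bound retains a condition of type (1) inside $\mathcal N$, which further deterministic structure might weaken. For laws that are not discrete, we have proved the entropy bound only under sub-Gaussian noise.

## Appendix

**Proof of Lemma 4.** If the columns of $U$ form an orthonormal basis of a fixed subspace $\mathcal U$, then $s_n(\mathcal U)=\|U^\top M_n\|_{(U^\top V_nU)^{-1}}$. The first claim follows by applying Lemma 1 to the regressors $U^\top\varphi_k$, for each of the countably many values of $\mathcal N$.

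Now assume (A1′). For each fixed $x$, the process $\exp(x^\top M_n/\sigma-x^\top G_nx/2)$ is a nonnegative supermartingale starting at one. Its integral against the standard Gaussian law on $\mathcal U$ is

$$Z_n(\mathcal U)=\det(U^\top V_nU)^{-1/2}\exp\big(s_n(\mathcal U)^2/(2\sigma^2)\big).$$

The measure $\mu$ is nonrandom, so $\int Z_n\,d\mu$ is also a nonnegative supermartingale. It is therefore bounded by an a.s. finite random variable $K$.

Fix a sample path. The ball of radius $\rho_n$ about $\mathcal N$ has $\mu$-mass $e^{-H_n}>0$, so it contains some $\mathcal U$ with $Z_n(\mathcal U)\le Ke^{H_n}$. A unit vector $x\in\mathcal U$ lies within $\rho_n$ of $\Pi_{\mathcal N}x$, whence $\|x\|_{V_n}\le\bar\lambda(n)^{1/2}+1\le2\bar\lambda(n)^{1/2}$. Consequently,

$$s_n(\mathcal U)^2\le2\sigma^2(H_n+\log K)+\sigma^2\nu\log(4\bar\lambda(n)). \tag{16}$$

Let $x\in\mathcal N$ with $\|x\|_{V_n}\le1$, and put $x'=\Pi_{\mathcal U}x$. Then $\|x-x'\|\le\rho_n$ and $\|x'\|_{V_n}\le1+(\log r_n)^{-1/2}$. Thus

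$$s_n(\mathcal N)\le\big(1+(\log r_n)^{-1/2}\big)s_n(\mathcal U)+\rho_n\|M_n\|.$$

The last term is $O(1)$ by Lemma 1, and (16) gives the second claim. ∎

**Proof of Lemma 5.** For $b\in[-1,1]^{p-1}$, put $x_b=((b-a)^\top,0)^\top$ and

$$L_n(b)=\exp\Big(x_b^\top\sum_{k\le n}\varphi_k\varepsilon_{k+1}-\tfrac12x_b^\top G_nx_b\Big),\qquad\Lambda_n=\int L_n(b)\,\pi(db).$$

Thus $L_n(b)$ is the likelihood ratio of $b$ to $a$. We evaluate $-\log\Lambda_n$ in two ways.

*(i) In terms of $S_n$.* Let $\phi$ be the standard normal density and $f_k$ the conditional density of $y_{k+1}$ given $\mathcal Y_k$. Then $\Lambda_n=\prod_{k\le n}f_k(y_{k+1})/\phi(\varepsilon_{k+1})$. Define $\Gamma_n=\prod_{k\le n}f_k(y_{k+1})/\phi(y_{k+1}-\eta u_k)$. Since $y_{k+1}-\eta u_k=z_k+\varepsilon_{k+1}$,

$$-\log\Lambda_n=\tfrac12S_n+\sum_{k\le n}z_k\varepsilon_{k+1}-\log\Gamma_n.$$

The middle term is $o(S_n)+O(1)$ by Lemma 1, applied in the filtration enlarged by $a$.

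We claim that $\log\Gamma_n=O(1)$. The process $1/\Gamma_n$ is a nonnegative $\mathcal Y_{n+1}$-martingale and hence a.s. bounded. For the other direction, let $z_k'$ be a conditionally independent copy of $z_k$ given $\mathcal Y_k$. We use the identity $\int\phi(y-z)\phi(y-z')/\phi(y)\,dy=e^{zz'}$, together with $E[z_k\mid\mathcal Y_k]=0$ and $|z_kz_k'|\le4$. For an absolute constant $C$, these give

$$E[\Gamma_k/\Gamma_{k-1}\mid\mathcal Y_k]=E[e^{z_kz_k'}\mid\mathcal Y_k]\le1+Cv_k^2,\qquad v_k:=E[z_k^2\mid\mathcal Y_k].$$

The posterior variance $v_k$ of $\eta a(i_k)$ is at most the conditional mean squared error of the average of the earlier outputs with the same index $i_k$. The error of that average is a centered Gaussian variable with variance $O(1/k)$. Jensen's inequality gives $Ev_k^2=O(k^{-2})$, so $\sum v_k^2<\infty$ a.s. As $\Gamma_n/\prod_{k\le n}(1+Cv_k^2)$ is a nonnegative supermartingale, $\Gamma_n$ is a.s. bounded as well. This proves the claim, and therefore

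$$-\log\Lambda_n=(\tfrac12+o(1))S_n+O(1)\quad\text{a.s.} \tag{17}$$

*(ii) In terms of $h$.* Let $E(\rho)$ be the set of those $b$ whose line lies within $\rho$ of $\mathcal N$, so that $\pi(E(\rho))=e^{-h(\rho)}$. The map from $b$ to its line is bi-Lipschitz on the cube. Moreover, $x_b^\top G_nx_b\asymp n\|b-a\|^2$ uniformly in $b$, and $\|\sum_{k\le n}\varphi_k\varepsilon_{k+1}\|=O(\sqrt{n\log n})$ by Lemma 1. Since $\rho_n\asymp(n\log n)^{-1/2}$, we have $\log L_n(b)=O(1)$ uniformly on $E(\rho_n)$. Hence

$$-\log\Lambda_n\le H_n+O(1). \tag{18}$$

Put $\rho_n'=n^{-1/2}\log n$. The same estimates give $L_n(b)\le\exp(-c\log^2n)$ outside $E(\rho_n')$, for some $c>0$ and all large $n$.

Let $E_j$ be the union of the sets $E(\rho_n')$ over those $n$ with $h(\rho_n')\ge j$. These sets are nested and depend only on $a$, so $\pi(E_j)\le e^{-j}$. Given $a$, the process $\int_{E_j}L_n\,d\pi$ is a nonnegative martingale with mean at most $e^{-j}$. By the maximal inequality and the Borel–Cantelli lemma, a.s.

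$$\sup_n\int_{E_j}L_n\,d\pi\le j^2e^{-j}\quad\text{for all large }j.$$

Take $j=\lfloor h(\rho_n')\rfloor$. This tends to infinity because $\mu$ is atomless, and it is $O(\log n)$ by Lemma 2. Hence $\Lambda_n\le j^2e^{-j}+\exp(-c\log^2n)\le2j^2e^{-j}$ for large $n$, that is,

$$-\log\Lambda_n\ge(1-o(1))\,h(\rho_n'). \tag{19}$$

Relations (17)–(19) give the two-sided bound on $S_n$ and show that $S_n\to\infty$. Lemma 2 then gives $S_n=O(\log n)$. ∎
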